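\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{Optimal matching and regression adjustment in paired experiments with logarithmically many covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regression adjustment is used in paired experiments because matching is inexact, yet exact asymptotic theory for optimally matched samples assumes that within-pair discrepancies vanish. We develop an exact theory for a regime in which they persist. Units are sampled independently and paired to minimize total squared Mahalanobis distance. The number of covariates is proportional to the logarithm of the sample size, and the covariates are an affine image of independent, identically distributed blocks that are either normal, or bounded and atomless. We find the limiting within-pair covariance of every response surface with bounded fourth moment. It is given by an entropic optimal transport coupling with a rank-one correction. This determines the limits of the difference-in-means and regression assisted estimators and of their standard errors. With normal covariates the formulas are explicit, matching asymptotically never hurts, and the usual superpopulation intervals are conservative. For every bounded atomless distribution of scalar components, both guarantees fail at some smooth additive response surface.
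\end{abstract}

\section{Introduction}
Optimal matching before randomization \citep{gre04} allows an experimenter to form $n$ pairs using many covariates at once, at the price that no covariate is matched exactly. \citet{fog18} showed that regressing on the remaining differences cannot increase asymptotic variance, and that it supports conservative inference for the sample average treatment effect whether or not the regression model is correct. That analysis takes the pairs as given. Its conclusions are expressed through limits of within-pair differences, which are assumed to exist and, for the covariates, to be nondegenerate. It leaves open how much of the variation in the outcomes matching actually removes, and hence how much is left for regression. The issue is the within-pair covariance, whose sign decides whether pairing helps at all \citep{ima08}.

For units that are sampled first and matched afterwards, \citet{bai22b} and \citet{bai24} derive limiting distributions without and with covariate adjustment. They require the within-pair discrepancies in the matching variables to vanish, in which case adjusting for those variables brings no asymptotic gain. \citet{cyt26} proves that no pairing can achieve this once the number of continuous covariates is of order $\log n$, and bounds the resulting worst-case excess variance. The simulations of \citet{bai22a} show the approximation deteriorating when several covariates are matched. Recent design-based work on adjustment, such as \citet{che26}, again treats the pairs as fixed. To our knowledge, the exact behavior of optimal matching has not been determined in the setting that motivates regression adjustment.

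In what follows we determine it when the number of covariates is proportional to $\log n$ and, up to an affine transformation, the covariates consist of independent and identically distributed blocks that are normal, or bounded and atomless. Theorem \ref{thm:1} gives the limiting within-pair covariance of any response surface with bounded fourth moment. No smoothness, sparsity or additivity is needed. Theorem \ref{thm:2} evaluates the limit, and Theorem \ref{thm:3} applies it to estimation and inference. With $P$ normal covariates, matching removes a fraction $\rho=\lim(1-n^{-2/P})^{1/2}$ of the variance due to linear terms, and at most $\rho^2$ of the variance that a linear regression would leave. With independent bounded covariates having any common continuous distribution, there is an additive response surface that is negatively correlated within optimal pairs.

The appearance of transport under an information constraint is familiar from source coding \citep{sal15}, where it describes the average distortion per coordinate. That level of description does not suffice here: the product coupling it suggests gives the wrong answer even for some additive surfaces. Our proof combines a local limit theorem that is uniform over test functions with the approach to random assignment of \citet{ald01} and the correlation decay for exponential edge weights found by \citet{gam06}. Other borrowed tools are credited where they are used.

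\section{A paired experiment formed by optimal matching}
Draw $2n$ units independently from a population that may change with $n$. A unit has covariates $x$ and potential outcomes $r_T$ and $r_C$. Following \citet{fog18}, call $\ell=(r_T+r_C)/2$ its level and $\tau=r_T-r_C$ its treatment effect. The units are paired using their covariates, and the subscript $ij$ refers to unit $j$ of pair $i$. Independent fair signs $V_i$ determine treatment, with $V_i=1$ when the first unit is treated. The treated-minus-control difference is
\[
Y_i=\Delta_i+V_i(\ell_{i1}-\ell_{i2}),\qquad \Delta_i=(\tau_{i1}+\tau_{i2})/2.
\]
The sample average treatment effect is $\bar\tau=n^{-1}\sum_i\Delta_i$, and the population average treatment effect is $E(\tau)$.

\begin{condition}\label{cond:1}\textit{(Covariates).}
After an invertible affine transformation, $x=(x_1,\dots,x_P)$ consists of $P$ independent blocks with a common, fixed law $\mu$ on $\mathbb R^q$ having mean zero and identity covariance. Either $\mu$ is standard normal with $q=1$, or $\mu$ has bounded support and no atoms. As $n\to\infty$, $P^{-1}\log n\to\alpha\in(0,\infty)$.
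\end{condition}

\begin{condition}\label{cond:2}\textit{(Optimal Matching).}
With $\hat\Sigma$ the sample covariance matrix of the covariates, $\sum_i(x_{i1}-x_{i2})^T\hat\Sigma^{-1}(x_{i1}-x_{i2})$ is within $o_p(n)$ of its minimum over all pairings.
\end{condition}

When $q=1$, $P$ is the number of covariates. Taking $q>1$ allows a block to hold dependent covariates of different kinds, some of which may be binary. The criterion in Condition \ref{cond:2} is affine invariant, so we take $x$ to have law $\nu=\mu^{\otimes P}$.

\section{The distribution of a matched pair}
We begin with one block. For each $\lambda>0$ there is a unique function $\phi_\lambda$ such that
\[
k_\lambda(s,t)=\exp\{\lambda s^Tt-\phi_\lambda(s)-\phi_\lambda(t)\}\quad\text{satisfies}\quad\int k_\lambda(s,t)\,\mu(dt)=1\ \text{ for all } s.
\]
The law $\pi_\lambda$ with density $k_\lambda$ relative to $\mu\otimes\mu$ is the entropic optimal transport coupling of $\mu$ with itself. Its mutual information $\cI(\lambda)=E_{\pi_\lambda}(\log k_\lambda)$ increases continuously from zero to infinity; see \S\ref{app:A}. Fix $\lambda$ by the equation $\cI(\lambda)=\alpha$ and drop the subscript.

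Write $Th(s)=E_\pi\{h(t)\mid s\}$, and let $L_0^2$ be the space of mean-zero functions in $L^2(\mu)$. Decompose the log density as
\begin{equation}\label{eq:decomp}
\log k(s,t)=\alpha+a(s)+a(t)+\xi(s,t),\qquad E_\pi(\xi\mid s)=0 .
\end{equation}
Thus $a\in L^2_0$ solves $(I+T)a=E_\pi(\log k\mid s)-\alpha$. Put $v=E_\pi(\xi^2)$, which is positive because $s^Tt$ is not additive.

For the full covariate vector let $\Pi=\pi^{\otimes P}$ and $A(x)=P^{-1/2}\sum_pa(x_p)$. With $\varphi_v$ the $N(0,v)$ density, define
\begin{equation}\label{eq:Q}
Q(dx,dx')=b(x)\,b(x')\,\varphi_v\{A(x)+A(x')\}\,\Pi(dx,dx'),
\end{equation}
where $b$ is the unique positive function for which both marginals of $Q$ equal $\nu$. For a scalar or vector function $h$ of a unit's covariates and potential outcomes, write $\bar h(x)=E(h\mid x)$ and
\[
\cC(h)=\cov_Q\{\bar h(x),\bar h(x')\}.
\]

\begin{theorem}\label{thm:1}
Suppose Conditions \ref{cond:1} and \ref{cond:2} hold. Let $h$ be a mean-zero function of a unit, which may change with $n$, with values in $\mathbb R^d$ for $d\le n^{1/3}$ and with $\sup_{\|u\|=1}E\{(u^Th)^4\}$ bounded in $n$. Then
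\[
\frac1{2n}\sum_{i=1}^n\big(h_{i1}h_{i2}^T+h_{i2}h_{i1}^T\big)-\cC(h)
\]
converges in probability to zero in operator norm.
\end{theorem}

The form of $Q$ has an informal explanation. A unit has about $2n$ candidate partners, so a matched pair can have a likelihood ratio of roughly $n$ against independence. This allows information $\alpha$ per block, and $\pi$ is the closest coupling with that information. Under $\Pi$, however, the log likelihood ratio fluctuates on the scale $P^{1/2}$, whereas for optimal pairs it fluctuates by a bounded amount. By \eqref{eq:decomp}, holding it fixed forces $P^{-1/2}\sum_p\xi(x_p,x_p')$ to equal $-A(x)-A(x')$. This produces the normal density in \eqref{eq:Q}. The factors $b$ then ensure that each unit is used once.

\section{The response surfaces that matching balances}
The difference between $Q$ and $\Pi$ can be summarized by a rank-one change to $T$. On $L_0^2$, with $(a\otimes a)h=\langle a,h\rangle a$, define
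\begin{equation}\label{eq:Tstar}
J=T(I-T^2)^{-1}-\frac{a\otimes a}{v},\qquad T_*=2J\{I+(I+4J^2)^{1/2}\}^{-1},
\end{equation}
so that $T_*(I-T_*^2)^{-1}=J$.

For normal covariates, let $Z$ be the increasing function of $\|x\|$ that is standard normal. Any $h\in L^2(\nu)$ has an orthogonal expansion $h=\sum_{j,l\ge0}h_{[jl]}$, in which $h_{[jl]}$ is the Hermite polynomial of degree $l$ in $Z$ times a spherical harmonic of degree $j$ in $x/\|x\|$.

\begin{theorem}\label{thm:2}
Suppose Condition \ref{cond:1} holds.

(a) Under $Q$, any fixed number of the pairs $(x_p,x_p')$ converge in total variation to independent draws from $\pi$. For fixed $\psi\in L_0^2$, uniformly over unit vectors $u\in\mathbb R^P$,
\[
\cC\Big\{\sum_{p}u_p\psi(x_p)\Big\}=\langle\psi,T\psi\rangle+\frac{(\sum_pu_p)^2}{P}\,\langle\psi,(T_*-T)\psi\rangle+o(1).
\]

(b) If $\mu$ is normal then, uniformly over functions $h(x)$ with $E(h^4)$ below any fixed bound,
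\[
\cC(h)=\sum_{(j,l)\ne(0,0)}\rho^j\kappa^l\,E\big(h_{[jl]}^2\big)+o(1),
\]
where
\[
\rho=(1-e^{-2\alpha})^{1/2},\qquad \kappa=\frac{\rho^2}{1-\rho^2+\{(1-\rho^2)^2+\rho^4\}^{1/2}} .
\]

(c) If $q=1$ and $\mu$ has bounded support, then $T_*$ has exactly one negative eigenvalue. The corresponding eigenfunction is real analytic.
\end{theorem}

Part (a) shows that a table of covariate-by-covariate match quality reflects $T$, while an equally weighted sum over the covariates is governed by $T_*$. For example, take normal covariates with $P\sim4\log n$. Each covariate then has limiting within-pair correlation $\rho=0.63$, and each squared covariate has correlation $\rho^2=0.39$. The sum of the squares has correlation only $\kappa=0.30$.

Part (c) shows that the discrepancy can extend to the sign. The operator $T$ is positive definite, so every fixed nonconstant function of one covariate is positively correlated within pairs in the limit. Yet for the eigenfunction $\psi$ in (c), the sum $\sum_p\psi(x_p)$ is negatively correlated. This occurs, for instance, with covariates uniform on a cube. The theorem determines the sign of this correlation and not its size, which may be very small.

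\section{Regression assisted estimators and their standard errors}
For transformations $f$ and $g$ of dimensions $K_D$ and $K_M$, let $d_i=f(x_{i1})-f(x_{i2})$, and let $m_i$ be $\{g(x_{i1})+g(x_{i2})\}/2$ centered across pairs. The estimators of \citet{fog18} are the intercept $\hat\tau_{R1}$ from regressing $Y_i$ on $V_id_i$ and the intercept $\hat\tau_{R2}$ from regressing $Y_i$ on $V_id_i$ and $m_i$. Let $S^2_{R1}$ and $S^2_{R2}$ be their homoskedastic least squares variance estimators. For superpopulation inference that paper proposes
\[
S^2_{R2,P}=S^2_{R2}+n^{-1}\hat\beta_M^T\hat\Sigma_M\hat\beta_M,
\]
where $\hat\beta_M$ is the fitted slope on $m_i$ and $\hat\Sigma_M$ is the sample covariance of the $m_i$. When $K_D=0$, $\hat\tau_{R1}$ and $S^2_{R1}$ reduce to the difference in means $\hat\tau_C$ and its classical variance estimator $S_C^2$.

\begin{condition}\label{cond:3}\textit{(Bounded Fourth Moments).}
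The vectors $f(x)$ and $g(x)$ are standardized to have mean zero and identity covariance, and $K_D+K_M\le n^{1/4}$. The fourth moments of $r_T$, $r_C$, $u^Tf(x)$ and $u^Tg(x)$ are bounded uniformly over $n$ and unit vectors $u$. Finally, $E\{\var(\ell\mid x)\}$ is bounded away from zero.
\end{condition}

Standardization does not alter the estimators, and the condition allows adjustment for all of the covariates. Define
\begin{gather*}
\mathcal D(h)=2\{\var(h)-\cC(h)\},\qquad \mathcal A(h)=\{\var(h)+\cC(h)\}/2,\\
\sigma_R^2=\min_\beta\mathcal D(\ell-\beta^Tf),\qquad \sigma^2=\sigma_R^2+\var(\tau)/2 .
\end{gather*}

\begin{theorem}\label{thm:3}
Under Conditions \ref{cond:1}--\ref{cond:3}, for $\hat\tau$ equal to $\hat\tau_{R1}$ or $\hat\tau_{R2}$, both $n^{1/2}(\hat\tau-\bar\tau)/\sigma_R$ and $n^{1/2}\{\hat\tau-E(\tau)\}/\sigma$ converge in distribution to a standard normal. Moreover,
\begin{align*}
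nS^2_{R1}&=\sigma^2+\cC(\tau)/2+o_p(1),\\
nS^2_{R2}&=\sigma_R^2+\min_\beta\mathcal A(\tau-\beta^Tg)+o_p(1),\\
nS^2_{R2,P}&=\sigma^2+\cC(\tau)/2+o_p(1).
\end{align*}
\end{theorem}

Since $\mathcal A\ge0$, inference for $\bar\tau$ is always asymptotically conservative, in agreement with \citet{fog18}. The conclusion for $E(\tau)$ is different. If pairs are sampled independently, as that paper supposes, then $S^2_{R1}$ and $S^2_{R2,P}$ are consistent. If units are sampled and then matched, these estimators have an error of $\cC(\tau)/(2n)$. Similarly, the difference in means has variance $n^{-1}\{2\var(\ell)+\var(\tau)/2\}$ under balanced complete randomization, and matching subtracts $2\cC(\ell)/n$ from it. Theorem \ref{thm:2} settles when these two terms are guaranteed to be asymptotically nonnegative for scalar components.

\begin{corollary}\label{cor:1}
Suppose Conditions \ref{cond:1}--\ref{cond:3} hold with $\mu$ normal. Then the asymptotic variance of $\hat\tau_C$ is no larger than under complete randomization, and normal intervals for $E(\tau)$ based on $S_C$, $S_{R1}$ or $S_{R2,P}$ are asymptotically conservative. If in addition $f(x)=g(x)=x$, then
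\[
\sigma_R^2=2E\{\var(\ell\mid x)\}+2\sum_{(j,l)\ne(1,0)}(1-\rho^j\kappa^l)E\big(\bar\ell_{[jl]}^{\,2}\big)+o(1),
\]
and adjustment lowers $\sigma^2$ by $2(1-\rho)\|\cov(x,\ell)\|^2+o(1)$. In that case the estimator $S^2_{R2,U}=S^2_{R2}+(2n)^{-1}\hat\beta_M^T\hat\Sigma\hat\beta_M$ satisfies
\[
nS^2_{R2,U}=nS^2_{R2,P}-\rho\|\cov(x,\tau)\|^2/2+o_p(1)\ \ge\ \sigma^2+o_p(1),
\]
with equality when $E(\tau\mid x)$ is affine.
\end{corollary}

With normal covariates, matching therefore removes a share $\rho$ of the linear variation in the levels, and regression removes the remaining $1-\rho$. The estimator $S^2_{R2,U}$ bases its superpopulation correction on the covariance of the units in place of the covariance of the pair means. It gives asymptotically shorter valid intervals whenever the effect modification has a nonvanishing linear part.

\begin{corollary}\label{cor:2}
Suppose Conditions \ref{cond:1} and \ref{cond:2} hold with $q=1$ and $\mu$ of bounded support. Let $\psi$ be the eigenfunction in Theorem \ref{thm:2}(c). Set $\tau=P^{-1/2}\sum_p\psi(x_p)$ and $\ell=\tau+\varepsilon$, with $\varepsilon$ an independent standard normal. Then $\hat\tau_C$ has strictly larger asymptotic variance than under complete randomization. For any $f$ and $g$ satisfying Condition \ref{cond:3}, normal intervals for $E(\tau)$ based on $S_C$, $S_{R1}$ or $S_{R2,P}$ have limit superior of coverage strictly below the nominal level.
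\end{corollary}

\section{Discussion}
Under Conditions \ref{cond:1}--\ref{cond:3}, the within-pair quantities on which the design-based theory depends are determined by the population, the covariate distribution and the ratio of $\log n$ to $P$. This makes it possible to compare matching and adjustment for a hypothesized response surface before any units are recruited.

The results have several limitations. We give no rates of convergence, and because the approximations improve with $P$, which grows logarithmically, they may be rough in small experiments. Entirely discrete covariates are excluded, since their distances can lie on a lattice. The covariate blocks must be independent after an affine transformation. It would be useful to relax these restrictions, and to learn how large the negative eigenvalue in Theorem \ref{thm:2}(c) can be.

\appendix
\section{Facts and lemmas}\label{app:A}
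Conditions \ref{cond:1} and \ref{cond:2} are in force throughout. Write $N=2n$ and $\Lambda=\varphi_v\{A(x)+A(x')\}\Pi$. Constants $c$ and $C$ do not depend on $n$. For a measure $R$ on pairs, $R(h_1,h_2)$ denotes $\int h_1(x)h_2(x')\,dR$. Every fixed power of $P$ is $o(N^\epsilon)$ for all $\epsilon>0$.

\begin{fact}\label{fact:1}
Let $\nu_0$ be a probability law on Euclidean space, and let $R$ be a finite symmetric measure equivalent to $\nu_0\otimes\nu_0$. If some coupling of $\nu_0$ with itself has finite relative entropy with respect to $R$, then there is an almost everywhere unique positive $b$ for which $b(x)b(x')R$ is such a coupling. This coupling is the unique minimizer of the relative entropy.
\end{fact}

See \citet{rus93} and \citet[Theorem 2.1]{nut22}. Fact \ref{fact:1} defines both $\pi_\lambda$ and $Q$. Uniqueness shows that $Q$ is invariant under permutations of the blocks, and under rotations when $\mu$ is normal.

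\begin{fact}\label{fact:2}
The operator $T$ is Hilbert--Schmidt and positive definite, with norm less than one on $L_0^2$. For each $j\ge0$, the kernel $k\xi^j$ is continuous in $\lambda$ as an element of $L^2(\mu\otimes\mu)$, and $a$ is continuous in $L^2(\mu)$. The function $\cI$ is a continuous increasing bijection of $(0,\infty)$.
\end{fact}

For normal $\mu$ this follows from Mehler's formula: $\pi$ is bivariate normal with correlation $\rho$, where $\lambda=\rho/(1-\rho^2)$ and $\cI=-\frac12\log(1-\rho^2)$. For bounded $\mu$ and bounded $\lambda$, the $\phi_\lambda$ are uniformly bounded and Lipschitz on the support, so uniqueness gives continuity in the uniform norm. Expanding the exponential gives
\begin{equation}\label{eq:pd}
\langle h,Th\rangle=\sum_{j\ge0}\frac{\lambda^j}{j!}\Big\|\int s^{\otimes j}e^{-\phi(s)}h(s)\,\mu(ds)\Big\|^2,
\end{equation}
which is positive for $h\ne0$ because polynomials are dense. A compact symmetric Markov operator with a positive kernel has norm less than one on $L^2_0$. Finally, $\pi_\lambda$ uniquely maximizes $\lambda E(s^Tt)$ minus the mutual information, which makes $\cI$ strictly increasing. As $\lambda\to\infty$ it tends to the diagonal coupling, whose information is infinite because $\mu$ has no atoms, and lower semicontinuity gives $\cI\to\infty$.

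\begin{lemma}\label{lem:pos}
Under $\nu$, $\log b$ is bounded in probability. There is a constant $c_2$ such that, for each $\delta\le1/2$ and all large $n$, $Q(B\times B')\ge\delta^{c_2}$ whenever $\nu(B),\nu(B')\ge\delta$.
\end{lemma}

\begin{proof}
We use reverse hypercontractivity: for some $p\in(0,1)$ and all $h_1,h_2\ge0$,
\begin{equation}\label{eq:rev}
\Pi(h_1,h_2)\ge\|h_1\|_p\|h_2\|_p .
\end{equation}
By successive conditioning it suffices to treat one block. For normal $\mu$ the inequality holds with $p=1-\rho$ \citep{bor82}. For bounded $\mu$ it is of the type proved by \citet{mos13}, and we include a verification.

Choose $p\in(0,1)$ with $k\ge p$ on the support, put $r=p/(1-p)$, and scale so that $E(h_2)=1$. Then $Th_2=p+(1-p)u$, where $u=T'h_2$ for a symmetric Markov operator $T'$. For all $u\ge0$,
\[
\{p+(1-p)u\}^{-r}\le1-p(u-1)+(r/p)\{1+p(u-1)-u^p\}.
\]
Indeed the two sides agree to first order at $u=1$, and their second derivatives are ordered because $p+(1-p)u\ge u^{1-p}$. Hence
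\[
E\{(Th_2)^{-r}\}\le1+(r/p)\{1-E(u^p)\}\le\{E(u^p)\}^{-r/p}\le\{E(h_2^p)\}^{-r/p},
\]
and the reverse H\"older inequality gives \eqref{eq:rev}.

By the central limit theorem, $\nu[|A|>C\{\log(1/\delta)\}^{1/2}]\le\delta/2$ for large $n$. Removing this set from $B$ and $B'$ and applying \eqref{eq:rev} gives $\Lambda(B\times B')\ge\delta^{c_1}$ for a constant $c_1$. Since $Q$ has mass one, it follows that $\nu(b>\delta^{-c_1})<\delta$. Since its marginals are $\nu$,
\[
\nu(b<\epsilon)\le Q\{b(x)<\epsilon,\ b(x')\le\delta^{-c_1}\}+\delta\le\epsilon\delta^{-c_1}\varphi_v(0)+\delta .
\]
Thus $b$ lies between two fixed powers of $\delta$ outside a set of measure $\delta/2$. Both claims follow from this and the bound for $\Lambda$.
\end{proof}

Define $\tilde\lambda$ by $P\cI(\tilde\lambda)=\log(N/P^{1/2})$, so that $\tilde\lambda\to\lambda$. A tilde marks an object computed with $\tilde\lambda$. The next lemma shows that, after recentering, the best available matches have exponential weights that are asymptotically unrelated to the covariates.

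\begin{lemma}\label{lem:llt}
There is a function $\chi$ such that $W(x,x')=-\tilde\lambda\|x-x'\|^2/2+\chi(x)+\chi(x')$ satisfies, for each real $t$,
\begin{equation}\label{eq:cut}
\sup_{|h_1|,|h_2|\le1}\Big|N\int h_1(x)h_2(x')1(W>t)\,d(\nu\otimes\nu)-e^{-t}Q(h_1,h_2)\Big|\to0,
\end{equation}
and, for large $n$,
\begin{equation}\label{eq:dom}
N\,1\{W(x,x')>t\}\le P\prod_p\tilde k(x_p,x_p').
\end{equation}
On the support, $|W|\le C(P+\|x\|^2+\|x'\|^2)$.
\end{lemma}

\begin{proof}
Let $L=\sum_p\log\tilde k(x_p,x_p')-\log(N/P^{1/2})$ and $\xi_p=\tilde\xi(x_p,x_p')$. Then
\begin{equation}\label{eq:change}
L=P^{1/2}\{\tilde A(x)+\tilde A(x')\}+\sum_p\xi_p,\qquad N\,d(\nu\otimes\nu)=P^{1/2}e^{-L}\,d\tilde\Pi .
\end{equation}
Take arbitrary sequences $h_1,h_2$ with values in $[0,1]$, and put $\Phi(\omega)=E_{\tilde\Pi}\{h_1(x)h_2(x')e^{\ii\omega L}\}$.

We first bound $\Phi$. Let $T_\omega$ have kernel $\tilde ke^{\ii\omega\tilde\xi}$, so that $|\Phi(\omega)|\le\|T_\omega\|^P$. By Fact \ref{fact:2}, $T_\omega=\tilde T+\ii\omega U+O(\omega^2)$, where $U$ has the symmetric kernel $\tilde k\tilde\xi$ and annihilates constants. Also $\langle1,T_\omega1\rangle=1-\tilde v\omega^2/2+O(|\omega|^3)$. Fix $\varrho<1$ exceeding the norm of $T$ on $L_0^2$. For small $\omega$ and large $n$, the blocks of $T_\omega$ relative to the constants and $L_0^2$ have norms at most
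\begin{equation}\label{eq:blocks}
\begin{pmatrix}1-v\omega^2/3&C\omega^2\\ C\omega^2&\varrho\end{pmatrix}.
\end{equation}
Hence $\|T_\omega\|\le1-v\omega^2/4$ near zero.

For $\omega\ne0$, the limiting operator with kernel $ke^{\ii\omega\xi}$ has norm less than one. Otherwise, compactness and equality in the Cauchy--Schwarz inequality would make $e^{\ii\omega\xi}$ a product of a function of $s$ and a function of $t$. Then $\exp(\ii\omega\lambda\|s-s'\|^2)=1$ for all $s,s'$ in the support, which fails for distinct nearby points. By continuity, for each $\omega_1$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{eq:cfbound}
|\Phi(\omega)|\le e^{-cP\omega^2}\qquad(|\omega|\le\omega_1).
\end{equation}

We next evaluate $\Phi$ at $\omega=zP^{-1/2}$ for bounded $z$. For complex $H_1,H_2$ bounded by one, put $\zeta(z)=E_{\tilde\Pi}\{H_1(x)H_2(x')\exp(\ii\omega\sum_p\xi_p)\}$. Differentiate, use $1-e^{-\ii\omega\xi_p}=\ii\omega\xi_p+O(\omega^2\xi_p^2)$, and note that $P^{-1}\sum_p\xi_p^2$ has variance $O(P^{-1})$. This gives
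\[
\zeta'(z)=-z\tilde v\zeta(z)+\ii P^{-1/2}\sum_pE_{\tilde\Pi}\Big\{H_1H_2\,\xi_p\exp\Big(\ii\omega\sum_{p'\ne p}\xi_{p'}\Big)\Big\}+O(P^{-1/2}).
\]
The $p$th expectation is the bilinear form of a tensor product with $U$ in position $p$ and $T_\omega$ elsewhere. Let $R$ fix constants and multiply $L^2_0$ by $\varrho^{1/2}$, and let $E_p$ center coordinate $p$. By \eqref{eq:blocks}, $\|R^{-1}T_\omega R^{-1}\|\le1+C\omega^2$. The $p$th expectation is therefore at most
\[
C(1+C\omega^2)^P\,\|E_pR^{\otimes P}H_1\|\,\|E_pR^{\otimes P}H_2\|
\]
in modulus. The Hoeffding decomposition gives $\sum_p\|E_pR^{\otimes P}H\|^2\le\|H\|^2\sup_jj\varrho^j$, so the sum over $p$ is bounded. Consequently $\zeta(z)=e^{-\tilde vz^2/2}\zeta(0)+O(P^{-1/2})$, uniformly in $H_1$ and $H_2$.

Apply this with $H_j=h_je^{\ii z\tilde A}$. We may remove the tildes, because $\|\tilde A-A\|=\|\tilde a-a\|\to0$ and, again by the Hoeffding decomposition, $\|\tilde T^{\otimes P}-T^{\otimes P}\|\le\|\tilde T-T\|\sup_jj\varrho^{j-1}\to0$. Thus
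\[
\Phi(zP^{-1/2})=e^{-vz^2/2}\,\Pi(h_1e^{\ii zA},h_2e^{\ii zA})+o(1).
\]
For continuous integrable $F$ with compactly supported Fourier transform, Fourier inversion and \eqref{eq:cfbound} now give
\[
P^{1/2}E_{\tilde\Pi}\{h_1h_2F(L)\}=\Lambda(h_1,h_2)\int F(s)\,ds+o(1).
\]
Pass to a subsequence along which $\Lambda(h_1,h_2)$ converges. Such test functions determine vague convergence \citep[Theorem 10.7]{bre68}, so the display also holds for piecewise continuous $F$ of compact support. Applying \eqref{eq:cfbound} to translates of one nonnegative test function gives $\sup_sP^{1/2}\tilde\Pi(s\le L\le s+1)\le C$. We may therefore take $F(s)=e^{-s}1(s>t)$, and \eqref{eq:change} yields
\begin{equation}\label{eq:cutL}
N\int h_1h_2\,1(L>t)\,d(\nu\otimes\nu)=e^{-t}\Lambda(h_1,h_2)+o(1).
\end{equation}
This is uniform in $h_1,h_2$, since the sequences were arbitrary.

Finally put $W=L+\beta(x)+\beta(x')$, where $\beta=\log b$ on $\{|\log b|\le C_n\}$ and $\beta=-\log N$ elsewhere. If $C_n$ is constant, split this set into finitely many pieces on which $\log b$ is nearly constant and apply \eqref{eq:cutL}. This proves \eqref{eq:cut} for functions supported on the set, locally uniformly in $t$ by monotonicity. The same then holds if $C_n\to\infty$ slowly enough, and we may require $C_n\le(\log P)/5$. Pairs with a member outside the set contribute at most $P^{1/2}e^{C_n-t}/N$ to the first term of \eqref{eq:cut} by \eqref{eq:change}, and $o(1)$ to the second by Lemma \ref{lem:pos}. If $W>t$, then $\prod_p\tilde k\ge Ne^tP^{-9/10}$, which gives \eqref{eq:dom}. The bound on $|W|$ follows from its definition.
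\end{proof}

Label the units $1,\dots,N$ in their order of sampling, with covariates $x^1,\dots,x^N$. The next proof uses the fingerprint argument of \citet{kle82}.

\begin{lemma}\label{lem:expand}
There is a constant $c_3$ such that, for each sufficiently small $\delta$, the following holds with probability tending to one. Any two disjoint sets $U,U'$ of at least $\delta N$ units contain $i\in U$ and $j\in U'$ with $W(x^i,x^j)>-c_3\log(1/\delta)$.
\end{lemma}

\begin{proof}
Put $t=-c_3\log(1/\delta)$ and $\epsilon=\delta^{-3}/N$. By Lemmas \ref{lem:pos} and \ref{lem:llt}, we can choose $c_3$ so that, for large $n$, the set $\{W>t\}\cap(B\times B')$ has $\nu\otimes\nu$ measure at least $\epsilon$ whenever $\nu(B),\nu(B')\ge\delta/2$. For a set $F$ of units define
\begin{align*}
B'_F&=\{x':W(x^i,x')\le t\text{ for all }i\in F\},\\
B_F&=\{x:\nu(x'\in B'_F:W(x,x')>t)<\epsilon\}.
\end{align*}
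One of these two sets must have measure less than $\delta/2$.

Suppose $U,U'$ violate the claim. Start with $F$ empty and, while some $i\in U$ has $x^i\notin B_F$, add it to $F$. Each addition lowers $\nu(B_F')$ by at least $\epsilon$. The process therefore ends with $|F|\le\delta^3N$, with the covariates of $U$ in $B_F$ and those of $U'$ in $B_F'$. The smaller of these sets then contains at least $3\delta N/4$ units outside $F$. For fixed $F$ this has probability at most $\exp(-\delta^2N/8)$, by Hoeffding's inequality conditional on the covariates of $F$. There are at most $\exp\{\delta^3N\log(e/\delta^3)\}$ choices of $F$, and a union bound completes the proof.
\end{proof}

For fixed $\theta>1$ put $w_{ij}=W(x^i,x^j)+\log\theta$, and let $G_\theta$ be the weighted graph of pairs with $w_{ij}>0$. Let $\TT$ be the Galton--Watson tree with Poisson$(\theta)$ offspring and independent standard exponential edge weights. We pass from \eqref{eq:cut} to this tree in the manner of \citet{bol10}, with an extra step to exclude short cycles caused by the geometry.

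\begin{lemma}\label{lem:local}
Fix $\theta$ and a radius $r$.

(i) Let $F_i$ be computed by a common rule from the units within distance $r$ of $i$ in $G_\theta$. Suppose $|F_i|$ is at most the sum over those units of a nonnegative function $H$ of a single unit. Then $\var(N^{-1}\sum_iF_i)\le CP^{8r}E(H^2)/N$.

(ii) The empirical distribution of the weighted balls of radius $r$ in $G_\theta$ converges weakly, in probability, to the law of the ball about the root of $\TT$.

(iii) Condition on $w_{12}>0$ and remove that edge. The law of the weighted balls about units $1$ and $2$, given $(x^1,x^2)$, converges weakly in probability to that of the balls in two disjoint, independent copies of $\TT$.
\end{lemma}

\begin{proof}
Let $\mathcal N(x)=\{x':W(x,x')>-\log\theta\}$. By \eqref{eq:dom}, $\nu\{\mathcal N(x)\}\le P/N$ for every $x$.

For (i), let $B$ be the ball of radius $2r$ about unit $1$. Deleting that unit changes $\sum_iF_i$ by an amount whose square is at most $4|B|^3\sum_{j\in B}H_j^2$. Any four members of $B$ lie in a subtree containing unit $1$ with $e\le8r$ edges. There are $O(N^e)$ labeled trees of this kind. For each one, integrating out leaves toward $j$ bounds the expectation of $H_j^2$ on the event that the tree is present by $(P/N)^eE(H^2)$. The Efron--Stein inequality gives (i).

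Let $\TT(x)$ be the branching process whose root has type $x$, and in which a vertex of type $y$ has a Poisson process of children with intensity $N\nu$ on $\mathcal N(y)$. Give its edges the weights $W+\log\theta$. With probability tending to one it has at most $P^{r+1}$ vertices up to depth $r$. Explore $G_\theta$ breadth first, stopping at that size. At each step the undiscovered units are independent draws from $\nu$, conditioned to avoid the neighborhoods already explored. The newly discovered units therefore form a Poisson process on the unexplored part of the current neighborhood, up to a total variation error of a power of $P$ divided by $N$. Hence the exploration can be coupled with $\TT(x^1)$ unless two nonadjacent vertices of the tree lie in each other's neighborhoods. The same holds for (iii), with two conditionally independent trees joined by an edge.

By \eqref{eq:dom}, the offspring intensity is at most $P$ times the transition kernel of the reversible chain $\tilde T^{\otimes P}$. In (iii), the law of the two roots is at most $CP\tilde\Pi$. The expected number of offending pairs is thus at most
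\[
CP^{2r+1}\max_{2\le j\le2r+1}\pr\Big\{\sum_p\log\tilde k(y_p,y^{(j)}_p)\ge\log(N/P)\Big\},
\]
where $y\sim\nu$ and $y^{(j)}$ results from $j$ steps of the chain. The summands are independent and uniformly subexponential. With $s_1,\dots,s_q$ the coordinate functions of a block, their mean is
\[
\cI(\tilde\lambda)-\tilde\lambda\sum_{l=1}^q\langle s_l,(\tilde T-\tilde T^j)s_l\rangle\le\alpha-c
\]
by Fact \ref{fact:2}. Bernstein's inequality bounds the probability by $e^{-cP}$, so the coupling succeeds with probability tending to one.

We show by induction on depth that the law of the weighted tree $\TT(x)$, with types forgotten, tends to that of $\TT$ in $\nu$-probability. The children of the root, marked by their weights and subtrees, form a Poisson process. Test its mean measure against $1(w>t)F(\text{subtree})$, for $t\ge0$ and bounded continuous $F$, and write $\bar F(x')=E[F\{\TT(x')\}]$. By \eqref{eq:cut}, the result is within $o(1)$ in $L^1(\nu)$ of $\theta e^{-t}E_Q\{\bar F(x')\mid x\}$. This tends to $\theta e^{-t}E\{F(\TT)\}$ by the induction hypothesis, because $Q$ has marginals $\nu$. Countably many such tests determine weak convergence of the mean measure, and hence of the Poisson process.

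Together with (i), this proves (ii). It also proves (iii), since by \eqref{eq:cut} the law of each root given $w_{12}>0$ is within $o(1)$ of $\nu$ in total variation.
\end{proof}

On a weighted graph, consider the recursion on directed edges
\begin{equation}\label{eq:rec}
X_{i\to j}=\max\Big\{0,\ \max_{l\ne j}(w_{il}-X_{l\to i})\Big\},
\end{equation}
where $l$ runs over the neighbors of $i$. Call $w_{il}-X_{l\to i}$ the offer from $l$ to $i$. Let $X^{(r)}$ be the $r$th iterate from zero. The map reverses order, so even iterates increase, odd iterates decrease, and every solution satisfies
\begin{equation}\label{eq:sand}
X^{(2r)}\le X\le X^{(2r+1)}.
\end{equation}
Given a solution on a rooted tree, let $i_0$ be the root, and let $i_{t+1}$ be the child making the largest positive offer to $i_t$, if there is one. Let $\Gamma_t$ be the difference between the two largest numbers among the children's offers to $i_t$ and two zeros. The convergence of the iterates in the next lemma is due to \citet{gam06}.

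\begin{lemma}\label{lem:tree}
On $\TT$ the iterates converge almost surely. The root receives a positive offer with probability $1-e^{-z}$, where $z>0$ solves $z^2=\theta(1-e^{-z})$. For fixed $m$, as $\theta\to\infty$, the path $i_0,\dots,i_{2m+1}$ exists with probability tending to one, and $\Gamma_0,\dots,\Gamma_{2m}$ converge in law to independent exponentials, with rate one for $\Gamma_0$ and rate two for the rest.
\end{lemma}

\begin{proof}
If messages from children satisfy $\theta E(e^{-X})=z$, then the positive offers form a Poisson process of intensity $ze^{-u}du$. The next iterate has $z'=\theta(1-e^{-z})/z$. The even and odd limits therefore satisfy $zz'=\theta(1-e^{-z})=\theta(1-e^{-z'})$, so they coincide. Since the limiting messages are ordered, they are equal almost surely. Messages directed away from the root are continuous functions of finitely many messages directed toward it, and so converge too.

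The children with positive offers $u$ and subtrees $\TT'$ have intensity $\theta e^{-u}du\,e^{-X(\TT')}\pr(d\TT')$. Their subtrees are thus independent of their offers, with law tilted by $e^{-X}$. The tilt involves only the offers received by the root of the subtree, so the argument repeats along the path, and the successive sets of offers are independent. Let $E_1<E_2$ be the first two points of a unit-rate Poisson process. Then $\Gamma_t$ has the law of $\log\{\min(E_2,z)/\min(E_1,z)\}$, tilted by $\min(E_1,z)$ when $t\ge1$. As $\theta\to\infty$, $z\sim\theta^{1/2}$. The stated limits follow because $E_1/E_2$ is uniform and independent of $E_2$.
\end{proof}

\section{Proof of Theorem \ref{thm:1}}
Let $\cM$ be the pairing used in the experiment. We have $\|\hat\Sigma-I\|=O_p(Pn^{-1/2})$ and $\max_i\|x^i\|^2=O_p(P)$, so all squared Mahalanobis distances are uniformly within $o_p(1)$ of the squared Euclidean distances. The terms $\chi(x^i)$ have the same sum for every pairing. Hence $\cM$ maximizes $\sum w_{ij}$ over perfect matchings up to $o_p(n)$. We show that $\cM$ nearly coincides with a matching computed from the weights in small neighborhoods, and then evaluate the covariance for that matching.

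\subsection{A dual solution}
By Brouwer's theorem, \eqref{eq:rec} has a solution on the complete graph on the $N$ units. Pairs outside $G_\theta$ make nonpositive offers and so do not affect any message. By \eqref{eq:sand} and Lemma \ref{lem:tree}, Lemma \ref{lem:local}(ii) remains true when the balls also carry these messages.

Let $\cM_\theta=\{ij:w_{ij}>X_{i\to j}+X_{j\to i}\}$. An edge $ij$ belongs to this set exactly when the offer from $j$ to $i$ is positive and strictly largest, so $\cM_\theta$ is a matching. Let $u_i\ge u_i'$ be the two largest numbers among the offers to $i$ and two zeros. Using the known connection between \eqref{eq:rec} and linear programming duality \citep{san11}, define
\[
y_i=(u_i+u_i')/2,\qquad \gamma_i=u_i-u_i',\qquad s_{ij}=y_i+y_j-w_{ij},
\]
and call $s_{ij}$ the slack.

If $ij\in\cM_\theta$, then $w_{ij}=u_i+u_j'=u_j+u_i'$, so $s_{ij}=0$ and $\gamma_i=\gamma_j$. Otherwise $X_{i\to j}=u_i$ and $X_{j\to i}=u_j$. In that case $2s_{ij}$ is the sum of $u_i'-(w_{ij}-u_j)$ and $u_j'-(w_{ij}-u_i)$, both of which are nonnegative. Hence
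\begin{equation}\label{eq:slack}
2s_{ij}\ge u_i'-(\text{offer from $j$ to $i$}),\qquad 2s_{ij}\ge|\gamma_i-\gamma_j|\qquad(ij\notin\cM_\theta).
\end{equation}
All slacks are nonnegative, and $\cM$ minimizes total slack over perfect matchings up to $o_p(n)$.

\subsection{Most pairs have small slack}
We claim that for $\eta\in(0,1)$ and large integer $\theta$, with probability tending to one,
\begin{equation}\label{eq:few}
\#\{ij\in\cM:s_{ij}\ge\eta\}\le\frac{13n}{\eta\theta}.
\end{equation}
The union of $\cM$ and $\cM_\theta$ consists of alternating cycles, including shared edges, and of alternating paths that begin and end with edges of $\cM$. By Lemma \ref{lem:tree} there are at most $ne^{-z}+o_p(n)$ paths. Delete edges of $\cM_\theta$ to cut the paths into at most $2n/\theta^2$ segments, each containing at most $\theta^2$ edges of $\cM$.

Put $\delta=\theta^{-3}$, and set aside the segments having an endpoint with $y_i>\theta$. Such an endpoint has an edge of weight above $\theta$, so at most $N\theta e^{-\theta}+o_p(N)\le\delta N$ segments are set aside. Orient the others. Draw an arc from one segment to another if the last unit of the former and the first unit of the latter have weight above $-\theta$. By Lemma \ref{lem:expand}, for any two disjoint families of at least $\delta N$ segments there is an arc from the first to the second.

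We now use the depth-first search argument of \citet{ben12}. At some moment of the search, the finished and the unvisited segments are equally numerous. No arc leads from the former to the latter, so each family has fewer than $\delta N$ members. The remaining segments are on the stack and form a directed path. In total this path misses at most $3\delta N$ segments, which contain at most $6n/\theta$ edges of $\cM$.

Build a perfect matching as follows. Keep $\cM$ on the missed segments. Use $\cM_\theta$ on the cycles and inside the other segments. Join consecutive segments by their arcs, and join the two ends of the directed path to each other. Each arc has slack at most $3\theta$, and the closing edge has slack $O_p(P)$. Comparing with $\cM$ shows that its total slack outside the missed segments is at most $6n/\theta+o_p(n)$. This proves \eqref{eq:few}.

\subsection{The optimal pairing is local}
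This step is a quantitative version of the essential uniqueness argument of \citet{ald01}. Call a unit $i_0$ rigid if its ball of radius $2m+1$ in $G_\theta$ is a tree and
\[
\min_{0\le t\le2m}\Gamma_t>2\eta,\qquad\min_{1\le t\le m}\Gamma_{2t}<\Gamma_0-2m\eta .
\]
For a rigid unit, $i_0i_1\in\cM_\theta$ and $\gamma_{i_0}=\Gamma_0$. If $i_{2t-2}i_{2t-1}\in\cM_\theta$, then the offer from $i_{2t}$ to $i_{2t-1}$ equals $u'_{i_{2t-1}}$, so the reverse offer equals $u_{i_{2t}}-\gamma_{i_{2t-1}}$. By induction, for $1\le t\le m$,
\begin{equation}\label{eq:gaps}
i_{2t}i_{2t+1}\in\cM_\theta,\qquad\gamma_{i_{2t}}=\min(\gamma_{i_{2t-2}},\Gamma_{2t}).
\end{equation}

Suppose that $i_0i_1\notin\cM$. Follow the walk from $i_0$ that alternates between $\cM_\theta$ and $\cM$, and suppose that none of its first $m$ edges from $\cM$ has slack at least $\eta$. By \eqref{eq:slack}, pairing $i_1$ with any unit other than $i_0$ or $i_2$ has slack at least $\Gamma_1/2>\eta$. Thus $i_1i_2\in\cM$. Repeating the argument gives $i_{2t-1}i_{2t}\in\cM$ for $t\le m$. The second inequality in \eqref{eq:slack} then gives $\gamma_{i_{2m}}>\Gamma_0-2m\eta$, contradicting \eqref{eq:gaps} and rigidity.

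An edge of $\cM$ is among the first $m$ on the walk from at most $2m$ starting units. By \eqref{eq:few}, at most $26mn/(\eta\theta)$ rigid units have different partners in $\cM$ and $\cM_\theta$. Rigidity is an open condition on the weights and messages. By Lemma \ref{lem:tree}, its probability on $\TT$ tends to $1-1/(2m+1)$ as first $\theta\to\infty$ and then $\eta\to0$. Given $\epsilon>0$, choose $m$ large, then $\eta$ small, then $\theta$ large. With probability tending to one, $\cM\cap\cM_\theta$ then covers at least $(1-\epsilon/2)N$ units.

Now define the local matching
\[
\cM^{(r)}=\{ij:w_{ij}>X^{(2r+1)}_{i\to j}+X^{(2r+1)}_{j\to i}\}\subseteq\cM_\theta .
\]
The probability that it covers the root of $\TT$ increases to $1-e^{-z}$ as $r\to\infty$. For large fixed $\theta$ and $r$ we conclude that
\begin{equation}\label{eq:agree}
\pr\{\cM\cap\cM^{(r)}\text{ covers at least }(1-\epsilon)N\text{ units}\}\to1 .
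\end{equation}

\subsection{The within-pair covariance}
Let $X,X'$ be independent copies of the $(2r+1)$th iterate sent from the root of $\TT$. Their only atom is at zero, so $F(w)=\pr(X+X'<w)$ is continuous for $w>0$. By Lemma \ref{lem:local}(iii), conditional on $w_{12}>0$, the difference $\pr(12\in\cM^{(r)}\mid x^1,x^2)-F(w_{12})$ tends to zero in probability. Approximate $F$ by step functions and apply \eqref{eq:cut}. Uniformly over $|h_1|,|h_2|\le1$, this gives
\begin{equation}\label{eq:mean}
E\Big\{N^{-1}\sum_{(i,j):\,ij\in\cM^{(r)}}h_1(x^i)h_2(x^j)\Big\}=c_*Q(h_1,h_2)+o(1),
\end{equation}
where $c_*=\int_0^\infty F(w)\theta e^{-w}dw$. Taking $h_1=h_2=1$ and using \eqref{eq:agree} shows that $1-\epsilon\le c_*\le1$.

Let $h$ be as in the theorem, with value $h^i$ at unit $i$, and put $H=N^{-1}\sum_{(i,j):\,ij\in\cM^{(r)}}h^i(h^j)^T$. By Lemma \ref{lem:local}(i), the expected squared Frobenius norm of $H-E(H)$ is $O(d^2P^C/N)=o(1)$. In $E(H)$ we may replace $h$ by $\bar h$, because $\cM^{(r)}$ depends only on covariates. For a unit vector $u$, truncating $u^T\bar h$ at $\pm t$ changes both $u^TE(H)u$ and $Q(u^T\bar h,u^T\bar h)$ by $O(1/t)$, by the Cauchy--Schwarz inequality and the fourth moment bound. Hence \eqref{eq:mean} gives $\|H-c_*\cC(h)\|=o_p(1)$.

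It remains to bound the contribution of the exceptional units in \eqref{eq:agree}. The matrix $N^{-1}\sum_ih^i(h^i)^T-E(hh^T)$ has expected squared Frobenius norm $O(d^2/N)$. By symmetrization and contraction, the averages of $\min\{(u^Th^i)^2,t^2\}$ are within $O_p\{t(d/N)^{1/2}\}$ of their means, uniformly in $u$. Subtracting,
\[
\sup_{\|u\|=1}N^{-1}\sum_i\{(u^Th^i)^2-t^2\}_+\le C/t^2+o_p(1).
\]
With $t^2=\epsilon^{-1/2}$, any $\epsilon N$ units therefore contribute at most $C\epsilon^{1/2}+o_p(1)$ to $N^{-1}\sum_i(u^Th^i)^2$, uniformly in $u$. Replacing $\cM^{(r)}$ by $\cM$ changes $H$ by at most a constant times this amount in operator norm. Letting $\epsilon\to0$ completes the proof. \qed

\section{Proof of Theorem \ref{thm:2}}
\subsection{An explicit approximation to $Q$}
We first record a stability property. If $\omega(x)\ge0$ and the marginals of $\omega(x)\omega(x')Q$ tend to $\nu$ in total variation, then this measure is within $o(1)$ of $Q$ in total variation. To see this, integrate the bounded function $(\omega-1)/(\omega+1)$ against the difference of the marginals and symmetrize. The result is
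\[
\int\frac{\{\omega(x)\omega(x')-1\}^2}{\{1+\omega(x)\}\{1+\omega(x')\}}\,dQ\to0 .
\]
The total mass is bounded, so Lemma \ref{lem:pos}, applied to the set where $\omega$ is large, shows that $\omega$ is bounded in probability. Thus $\omega(x)\omega(x')\to1$ in $Q$-probability, and Scheff\'e's argument gives the claim.

Let $e_1,e_2,\dots$ be an orthonormal eigenbasis of $T$ on $L_0^2$. These functions are bounded or are Hermite polynomials. Put $G_r(x)=P^{-1/2}\sum_p(e_1,\dots,e_r)^T(x_p)$. Let $T_r$ and $a_r$ be the restrictions of $T$ and $a$ to the first $r$ coordinates, and obtain $T_{*r}$ from them by \eqref{eq:Tstar} with the same $v$. Then $T_{*r}\to T_*$ in norm.

For a symmetric strict contraction $S$, write $\mathcal G_S$ for the centered normal law on pairs $(z,z')$ with identity marginal covariances and cross-covariance $S$. The cross term in its log density is $z^TS(I-S^2)^{-1}z'$. Therefore, for a continuous positive $b_r$,
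\[
R_r(z,z')=\frac{d\mathcal G_{T_{*r}}}{d\mathcal G_{T_r}}(z,z')=b_r(z)b_r(z')\varphi_v(a_r^Tz+a_r^Tz').
\]
Let $B_r$ be a ball of standard normal probability $1-1/r$, and define
\[
Q_r=1\{G_r(x)\in B_r,\ G_r(x')\in B_r\}\,R_r\{G_r(x),G_r(x')\}\,\Pi .
\]

Fix $r$. Under $\Pi$ and given $x$, $G_r(x')$ is a sum of independent vectors with mean $T_rG_r(x)$. Its covariance tends to $I-T_r^2$ and Lyapunov's condition holds, both in $\nu$-probability. Since $R_r$ is bounded and continuous on $B_r\times B_r$, the marginal densities of $Q_r$ relative to $\nu$ are within $2/r+o(1)$ of one in $L^1(\nu)$. By the ordinary central limit theorem, the law of $\{G_r(x),G_r(x')\}$ under $Q_r$ tends to $\mathcal G_{T_{*r}}$ restricted to $B_r\times B_r$. Conditioning on finitely many blocks does not affect that theorem. The law of any fixed $j$ blocks under $Q_r$ therefore tends in total variation to $\mathcal G_{T_{*r}}(B_r\times B_r)\,\pi^{\otimes j}$.

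Now let $r\to\infty$ slowly enough that these approximations persist. Because $\|A-a_r^TG_r\|\to0$ and $A$ is bounded in probability, there are sets $B$ with $\nu(B)\to1$ such that
\[
\frac{\varphi_v\{A(x)+A(x')\}}{\varphi_v\{a_r^TG_r(x)+a_r^TG_r(x')\}}\to1\quad\text{uniformly on }B\times B.
\]
Restricting $Q_r$ to $B\times B$ and multiplying by this ratio changes it by $o(1)$ in total variation, and produces a measure of the form $\omega(x)\omega(x')Q$. By the stability property, $Q_r-Q\to0$ in total variation.

\subsection{Part (a)}
The claim about finitely many blocks follows at once, and gives $\cC\{\psi(x_1)\}\to\langle\psi,T\psi\rangle$. For $\psi$ a finite combination of eigenfunctions, the normal limit gives
\[
\cC\Big\{P^{-1/2}\sum_p\psi(x_p)\Big\}\to\langle\psi,T_*\psi\rangle .
\]
In both cases the products are uniformly integrable because $Q$ has marginals $\nu$. The last limit extends to all $\psi\in L_0^2$ by approximation. By exchangeability, the matrix with entries $\cov_Q\{\psi(x_p),\psi(x'_{p'})\}$ has one value on its diagonal and one value off it. The two limits determine these values and give the formula.

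\subsection{Part (b)}
For normal $\mu$, direct calculation gives $E_\pi(\log k\mid s)-\alpha=\rho^2(s^2-1)/2$ and $\var_\pi(\log k)=\rho^2$. Hence
\[
a(s)=\frac{\rho^2(s^2-1)}{2(1+\rho^2)},\qquad v=\frac{\rho^2}{1+\rho^2}.
\]
The function $s^2-1$ is an eigenfunction of $T$ with eigenvalue $\rho^2$, of $J$ with eigenvalue $\rho^2/\{2(1-\rho^2)\}$, and of $T_*$ with eigenvalue $\kappa$.

The preceding construction can thus be carried out with the single statistic $G=(\|x\|^2-P)/(2P)^{1/2}$ and a growing interval in place of $B_r$. Under $\Pi$, $\{G(x),G(x')\}$ is a normalized sum of independent and identically distributed vectors having a density, so its normal limit holds in total variation \citep{pro52}. Under $Q$ it therefore tends to $\mathcal G_\kappa$ in total variation. The same is true of $(Z,Z')$, since the map from $G$ to $Z$ tends to the identity, together with its derivative, on compact sets.

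Under $Q$ and given the two radii, the directions have joint density proportional to $\exp(y\cos\vartheta)$, where $\vartheta$ is the angle between them and $y=\lambda\|x\|\|x'\|$. By the Funk--Hecke formula, the associated operator multiplies harmonics of degree $j$ by the ratio of modified Bessel functions $I_{P/2-1+j}(y)/I_{P/2-1}(y)$. This ratio is positive and decreasing in $j$. Since $y/P\to\lambda$ in probability, the bounds of \citet{amo74} show that it tends to
\[
\Big\{\frac{2\lambda}{1+(1+4\lambda^2)^{1/2}}\Big\}^j=\rho^j
\]
for each $j$, and hence uniformly in $j$.

Let $h$ be bounded by a fixed constant, and let $h^{(j)}_Z$ be its harmonic component of degree $j$ on the sphere indexed by $Z$. Then
\[
Q(h,h)=E_Q\Big\{\sum_j\rho^j\langle h^{(j)}_Z,h^{(j)}_{Z'}\rangle\Big\}+o(1).
\]
The integrand is bounded, so we may replace the law of $(Z,Z')$ by $\mathcal G_\kappa$. Mehler's formula gives $\sum_{j,l}\rho^j\kappa^lE(h_{[jl]}^2)$, and subtracting the squared mean gives the claim. Both quadratic forms have norm at most one, so truncation extends the result uniformly to bounded fourth moments.

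\subsection{Part (c)}
The compact operator $J$ is a positive operator minus one of rank one, so it has at most one negative eigenvalue. The operator $T_*$ has the same eigenfunctions, with eigenvalues of the same signs. We show that $J$ is not positive semidefinite.

Let $\mathcal E$ be the vector space of functions $h$ for which $e^{\phi}h$ agrees $\mu$-almost everywhere with an entire function. It contains the range of $T$, including the constants, and is closed under multiplication by $s$. If $J$ were positive semidefinite, we would have $\langle a,h\rangle^2\le C\langle h,Th\rangle$ for all $h\in L^2(\mu)$. By \eqref{eq:pd} and the Riesz representation theorem,
\[
a(s)=e^{-\phi(s)}\sum_{j\ge0}c_j(\lambda^j/j!)^{1/2}s^j\qquad\text{with }\sum_jc_j^2<\infty .
\]
Thus $a\in\mathcal E$. Writing $\mathrm{id}$ for the identity function, the equation defining $a$ reads
\begin{equation}\label{eq:phi}
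\phi=\lambda s\,T(\mathrm{id})-T\phi-\alpha-a-Ta ,
\end{equation}
so $\phi\in\mathcal E$ as well.

The function $F(s)=\int e^{\lambda st-\phi(t)}\mu(dt)$ is entire of exponential type, and equals $e^\phi$ on the real line. We have shown that $F\log F$ agrees with an entire function $H$ on an uncountable bounded set, and hence on the whole real line. It follows that $F'/F=(H/F)'$ as meromorphic functions. The right side has no nonzero residues, so $F$ has no zeros. Hadamard's factorization theorem then makes $\log F$ affine. This is impossible, because $\log F$ is strictly convex for nondegenerate $\mu$.

Finally, $\phi$ and the range of $T$ are real analytic, and so is $a$ by \eqref{eq:phi}. An eigenfunction of $J$ with nonzero eigenvalue lies in the span of $a$ and the range of $T$, and is therefore real analytic. \qed

\section{Proofs of Theorem \ref{thm:3} and the corollaries}
Put $\eta_i=\ell_{i1}-\ell_{i2}$ and $K=1+K_D+K_M$. Apply Theorem \ref{thm:1} to the centered vector $(\ell,\tau,f,g)$. Its sample mean and sample covariance over the $2n$ units are consistent in norm, since $K^2/n\to0$. Hence the empirical second moment matrices of $(\eta_i,d_i)$ and $(\Delta_i-\bar\tau,m_i)$ are within $o_p(1)$, in operator norm, of the matrices of $\mathcal D$ on $(\ell,f)$ and of $\mathcal A$ on $(\tau,g)$.

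If $h(x)$ has mean zero, variance one and bounded fourth moment, then both $\{h\ge c\}$ and $\{h\le-c\}$ have probability at least $c$, for some $c>0$. By Lemma \ref{lem:pos}, the quantities $\mathcal D(h)=E_Q[\{h(x)-h(x')\}^2]$ and $4\mathcal A(h)=E_Q[\{h(x)+h(x')\}^2]$ are bounded away from zero. Thus $n^{-1}\sum_id_id_i^T$ and $n^{-1}\sum_im_im_i^T$ have inverses of norm $O_p(1)$.

Let $\beta_D$ and $\beta_M$ be the least squares slopes of $\eta_i$ on $d_i$ and of $\Delta_i-\bar\tau$ on $m_i$, with residuals $\eta_i^\circ$ and $\Delta_i^\circ$. The slopes have norm $O_p(1)$ and are within $o_p(1)$ of the population minimizers. Also
\begin{equation}\label{eq:res}
n^{-1}\sum_i(\eta_i^\circ)^2=\sigma_R^2+o_p(1),\qquad n^{-1}\sum_i(\Delta_i^\circ)^2=\min_\beta\mathcal A(\tau-\beta^Tg)+o_p(1).
\end{equation}
Put $z_i=(1,V_id_i^T,m_i^T)^T$ and $\varepsilon_i=\Delta_i^\circ+V_i\eta_i^\circ$, so that $Y_i=\bar\tau+V_id_i^T\beta_D+m_i^T\beta_M+\varepsilon_i$. By Condition \ref{cond:3}, the averages of $\|z_i\|^4$, $(\eta_i^\circ)^4$ and $(\Delta_i^\circ)^4$ are $O_p(K^2)$.

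Condition on the units and the pairing. The part of $n^{-1}\sum_iz_iz_i^T$ that involves the signs has Frobenius norm $O_p(Kn^{-1/2})$. The normal equations for $\beta_D$ and $\beta_M$ give
\[
n^{-1}\sum_iz_i\varepsilon_i=n^{-1}\sum_iV_i\big(\eta_i^\circ,\ \Delta_i^\circ d_i^T,\ \eta_i^\circ m_i^T\big)^T=O_p(Kn^{-1/2}).
\]
The fitted coefficients are therefore within $O_p(Kn^{-1/2})$ of $(\bar\tau,\beta_D,\beta_M)$. The normal equation for the intercept now yields
\begin{align*}
\hat\tau_{R2}-\bar\tau&=n^{-1}\sum_iV_i\eta_i^\circ-\Big(n^{-1}\sum_iV_id_i\Big)^T(\hat\beta_D-\beta_D)\\
&=n^{-1}\sum_iV_i\eta_i^\circ+O_p(K^{3/2}/n),
\end{align*}
and the remainder is $o_p(n^{-1/2})$.

Since $\sigma_R^2\ge2E\{\var(\ell\mid x)\}$, Lyapunov's theorem gives the first normal limit, conditionally and in probability. The variable $\bar\tau$ is determined by the units, and is an average of $2n$ independent effects with bounded fourth moments. Factoring characteristic functions gives the second limit.

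The mean squared residual is $n^{-1}\sum_i\{(\eta_i^\circ)^2+(\Delta_i^\circ)^2\}+o_p(1)$, and the intercept entry of $(n^{-1}\sum_iz_iz_i^T)^{-1}$ tends to one. With \eqref{eq:res}, this gives the formula for $S^2_{R2}$. Omitting $m_i$ gives the results for $\hat\tau_{R1}$ and $S^2_{R1}$, because $\sigma_R^2+\mathcal A(\tau)=\sigma^2+\cC(\tau)/2$. Finally,
\[
\hat\beta_M^T\hat\Sigma_M\hat\beta_M=\mathcal A(\tau)-\min_\beta\mathcal A(\tau-\beta^Tg)+o_p(1),
\]
which gives the formula for $S^2_{R2,P}$ and proves Theorem \ref{thm:3}.

For Corollary \ref{cor:1}, Theorem \ref{thm:2}(b) gives $\liminf\cC(\ell)\ge0$ and $\liminf\cC(\tau)\ge0$, which proves the first claims. The functions of type $[10]$ are $P^{1/2}u^Tx/\|x\|$, and they are within $o(1)$ of $u^Tx$ in $L^2(\nu)$, uniformly over unit vectors $u$. Up to $o(1)$, linear functions are thus orthogonal to all other components under both $\mathcal D$ and $\mathcal A$, and have within-pair correlation $\rho$. This gives the formula for $\sigma_R^2$ and the gain from adjustment. It also gives $\hat\beta_M=\gamma+o_p(1)$ with $\gamma=\cov(x,\tau)$, and hence
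\[
nS^2_{R2,U}=\sigma^2+\cC(\tau-\gamma^Tx)/2+o_p(1).
\]
Here $\cC(\tau-\gamma^Tx)=\cC(\tau)-\rho\|\gamma\|^2+o(1)$. This term is asymptotically nonnegative, and it vanishes when $E(\tau\mid x)$ is affine.

For Corollary \ref{cor:2}, the outcomes satisfy Condition \ref{cond:3} because $\psi$ is bounded. By Theorem \ref{thm:2}(a) and (c), $\cC(\ell)=\cC(\tau)\to\langle\psi,T_*\psi\rangle<0$. Since $\sigma^2$ is bounded, both claims follow from Theorem \ref{thm:3}. \qed

\begin{thebibliography}{}

\bibitem[Aldous, 2001]{ald01}
Aldous, D.~J. (2001). The $\zeta(2)$ limit in the random assignment problem. {\em Random Structures \& Algorithms}, 18:381--418.

\bibitem[Amos, 1974]{amo74}
Amos, D.~E. (1974). Computation of modified Bessel functions and their ratios. {\em Mathematics of Computation}, 28:239--251.

\bibitem[Bai, 2022]{bai22a}
Bai, Y. (2022). Optimality of matched-pair designs in randomized controlled trials. {\em American Economic Review}, 112:3911--3940.

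\bibitem[Bai et~al., 2024]{bai24}
Bai, Y., Jiang, L., Romano, J.~P., Shaikh, A.~M., and Zhang, Y. (2024). Covariate adjustment in experiments with matched pairs. {\em Journal of Econometrics}, 241:105740.

\bibitem[Bai et~al., 2022]{bai22b}
Bai, Y., Romano, J.~P., and Shaikh, A.~M. (2022). Inference in experiments with matched pairs. {\em Journal of the American Statistical Association}, 117:1726--1737.

\bibitem[Ben-Eliezer et~al., 2012]{ben12}
Ben-Eliezer, I., Krivelevich, M., and Sudakov, B. (2012). The size Ramsey number of a directed path. {\em Journal of Combinatorial Theory, Series B}, 102:743--755.

\bibitem[Bollob\'as et~al., 2010]{bol10}
Bollob\'as, B., Janson, S., and Riordan, O. (2010). The cut metric, random graphs, and branching processes. {\em Journal of Statistical Physics}, 140:289--335.

\bibitem[Borell, 1982]{bor82}
Borell, C. (1982). Positivity improving operators and hypercontractivity. {\em Mathematische Zeitschrift}, 180:225--234.

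\bibitem[Breiman, 1968]{bre68}
Breiman, L. (1968). {\em Probability}. Addison-Wesley.

\bibitem[Chen and Feng, 2026]{che26}
Chen, X. and Feng, X. (2026). On regression and leave-one-out adjustment in paired experiments. arXiv:2612.50458.

\bibitem[Cytrynbaum, 2026]{cyt26}
Cytrynbaum, M. (2026). The limits of experimental design: Covariate balance beyond low dimension. arXiv:2608.18057.

\bibitem[Fogarty, 2018]{fog18}
Fogarty, C.~B. (2018). Regression-assisted inference for the average treatment effect in paired experiments. {\em Biometrika}, 105:994--1000. arXiv:1612.05179.

\bibitem[Gamarnik et~al., 2006]{gam06}
Gamarnik, D., Nowicki, T., and Swirszcz, G. (2006). Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method. {\em Random Structures \& Algorithms}, 28:76--106.

\bibitem[Greevy et~al., 2004]{gre04}
Greevy, R., Lu, B., Silber, J.~H., and Rosenbaum, P. (2004). Optimal multivariate matching before randomization. {\em Biostatistics}, 5:263--275.

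\bibitem[Imai, 2008]{ima08}
Imai, K. (2008). Variance identification and efficiency analysis in randomized experiments under the matched-pair design. {\em Statistics in Medicine}, 27:4857--4873.

\bibitem[Kleitman and Winston, 1982]{kle82}
Kleitman, D.~J. and Winston, K.~J. (1982). On the number of graphs without 4-cycles. {\em Discrete Mathematics}, 41:167--172.

\bibitem[Mossel et~al., 2013]{mos13}
Mossel, E., Oleszkiewicz, K., and Sen, A. (2013). On reverse hypercontractivity. {\em Geometric and Functional Analysis}, 23:1062--1097.

\bibitem[Nutz, 2022]{nut22}
Nutz, M. (2022). {\em Introduction to Entropic Optimal Transport}. Lecture notes, Columbia University.

\bibitem[Prokhorov, 1952]{pro52}
Prokhorov, Yu.~V. (1952). A local theorem for densities. {\em Doklady Akademii Nauk SSSR}, 83:797--800.

\bibitem[R\"uschendorf and Thomsen, 1993]{rus93}
R\"uschendorf, L. and Thomsen, W. (1993). Note on the Schr\"odinger equation and $I$-projections. {\em Statistics \& Probability Letters}, 17:369--375.

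\bibitem[Saldi et~al., 2015]{sal15}
Saldi, N., Linder, T., and Y\"uksel, S. (2015). Randomized quantization and source coding with constrained output distribution. {\em IEEE Transactions on Information Theory}, 61:91--106.

\bibitem[Sanghavi et~al., 2011]{san11}
Sanghavi, S., Malioutov, D., and Willsky, A. (2011). Belief propagation and LP relaxation for weighted matching in general graphs. {\em IEEE Transactions on Information Theory}, 57:2203--2212.

\end{thebibliography}
\end{document}
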